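\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\regret}{\mathcal{R}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Stationary Mixing Bandits: a Short Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Audiffren and Ralaivola for Block-UCB, a
strategy for rested bandits with stationary $\varphi$-mixing arms. Their proof
depends on a concentration theorem for arbitrary Lipschitz functions of a
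dependent sequence. We give a one-page proof whose only tool is Hoeffding's
lemma, and in which mixing serves only to bound the conditional mean of a single
reward. The conclusion is slightly stronger: the algorithm and the leading term
are unchanged, and the additive term $1/(\alpha-2)$ disappears.
\end{abstract}

\section{Introduction}

\paragraph{Bandits with dependent rewards.}
A UCB strategy plays the arm whose empirical mean, increased by a confidence
radius, is largest. For independent rewards, the analysis is a short deduction
from Hoeffding's inequality~\cite{ACF,BCB}. Audiffren and Ralaivola~\cite{AR}
let each arm be a stationary $\varphi$-mixing process. Their strategy, Block-UCB,
draws outcomes in blocks, discards the end of each block, and widens the radius
to allow for the dependence that remains. Their main result
\cite[Theorem~2]{AR} bounds its regret in the \emph{rested} case, where an arm
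moves only when it is played.

\paragraph{Earlier proofs and related settings.}
The only proof of this result that we know is the original one. It shows that
the sequence of blocks is again mixing, applies the theorem of Kontorovich and
Ramanan~\cite{KR} in its $\varphi$-mixing form~\cite{MR}, and then specializes an
abstract regret theorem. The difficulty lies in~\cite{KR}, where martingale
differences are bounded through a linear programming inequality over all
Lipschitz functions. This inequality has a simpler proof~\cite{Kon}, and
couplings offer another route~\cite{Rio,CCKR,Pau}, but either way one has to
compare the laws of the entire future under different pasts. Later work on
mixing bandits~\cite{AR15,GK,ZBC} studies other algorithms, in the restless case.

For a sum of rewards no such comparison is needed, and we follow the classical
route of writing the sum as a martingale~\cite{Gor} and applying the
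Hoeffding--Azuma argument~\cite{Hoe,Azu}. This is done in~\cite{GO} for Markov
chains and in~\cite{DP} for weakly dependent sequences. The work closest to ours
is that of Moulos~\cite{Mou}, who analyzes UCB in this way for finite Markov
chains, bounding the increments by hitting times. We also borrow the union bound
of~\cite{ACF} and, from Garivier and Capp\'e~\cite{GC}, the comparison of both
competing indices with the best mean. We claim no novelty for these devices or
for the concentration inequality they produce.

\paragraph{Contributions and outline.}
Our contribution is a complete elementary proof of the theorem of~\cite{AR}. It
uses no linear program, no coupling, no mixing property of the block process and
no abstract regret theorem. The direct martingale argument shows that \emph{half}
of the radius of Block-UCB is already a confidence radius, and the spare half
pays for every lower-order term. Section~\ref{sec:setting} fixes the setting and
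Section~\ref{sec:rested} contains the theorem and its proof. The abstract regret
theorem of~\cite{AR}, although no longer needed, is recovered in the Appendix.

\section{Overview of the setting}
\label{sec:setting}

\begin{definition}[Stationary $\varphi$-mixing process]
A process $(X_t)_{t\in\mathbb Z}$ is \emph{stationary} if shifting time leaves its
law unchanged. Its mixing coefficients are the nonincreasing numbers
\[
\varphi(n)\doteq\sup\big|\P(A\mid B)-\P(A)\big|,\qquad n\ge0,
\]
the supremum being over $t\in\mathbb Z$, $A\in\sigma(X_j:j\ge t+n)$ and
$B\in\sigma(X_j:j\le t)$ with $\P(B)>0$. It is \emph{$\varphi$-mixing} if they
tend to $0$.
\end{definition}

Each arm $k\in\{1,\dots,K\}$ carries such a process $(X^k_t)$, with coefficients
$\varphi^k$. Fix integers $m\ge1$ and $b\ge0$, and let $s\doteq m+b$. In each round
the agent chooses an arm and draws its next $s$ outcomes. The $i$-th choice of
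arm $k$ yields the reward
\[
Y^k_i\doteq\psi^k_m\big(X^k_{(i-1)s},\dots,X^k_{(i-1)s+m-1}\big),
\]
where $\psi^k_m$ is a measurable function. We write
\[
\mu^k\doteq\E Y^k_1,\qquad \mu^*\doteq\max_k\mu^k,\qquad
\Delta_k\doteq\mu^*-\mu^k,\qquad \hat\mu^k_n\doteq\frac1n\sum_{i=1}^nY^k_i .
\]
If $\tau_k(t)$ counts the choices of arm $k$ in the first $t$ rounds, the regret
after $\tau$ rounds is
\[
\regret\doteq\tau\mu^*-\sum_k\mu^k\,\E\tau_k(\tau)=\sum_k\Delta_k\,\E\tau_k(\tau).
\]
The dependence between rewards is measured by
\[
\Lambda_k(n)\doteq1+2\sum_{r=1}^n\varphi^k\big(rb+(r-1)m\big),
\]
extended to real arguments in any nondecreasing way. We keep two hypotheses
of~\cite{AR}:
\begin{enumerate}
\item $\psi^k_m$ takes its values in $[0,1]$ (stated there in Theorem~3, on which
the regret bound rests);
\item $n/\Lambda_k^2(n)$ is nondecreasing in the integer $n\ge1$ (stated there in
the discussion of Theorem~2).
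\end{enumerate}
We do not need the outcomes to lie in a finite set, the coefficients to be
summable, or the arms to be independent of one another. Our one tool is the
following textbook fact.

\begin{lemma}[Hoeffding's lemma~\cite{Hoe}]
\label{lem:hoeffding}
If $Z$ lies almost surely in a fixed interval of length $L>0$, then for every
$\sigma$-algebra $\G$ and every real $\lambda$,
\[
\E\big[e^{\lambda(Z-\E[Z\mid\G])}\,\big|\,\G\big]\le e^{\lambda^2L^2/8}.
\]
\end{lemma}

\begin{proof}
Rescale the interval to $[0,1]$ and let $p=\E[Z\mid\G]$. By convexity,
$\E[e^{\lambda Z}\mid\G]\le e^{h(\lambda)}$ with $h(\lambda)=\log(1-p+pe^\lambda)$.
Since $h(0)=0$, $h'(0)=p$ and $h''=h'(1-h')\le1/4$, we have
$h(\lambda)\le\lambda p+\lambda^2/8$.
\end{proof}

\section{Block-UCB in the Rested Case}
\label{sec:rested}

\paragraph{Regret analysis.}
Block-UCB with parameter $\alpha$ is recalled in Algorithm~\ref{alg:ucb}. In round
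$t$, an arm that has been chosen $n\ge1$ times is given the radius
\[
\rho_k(n,t)\doteq\Lambda_k(n)\sqrt{\frac{2\alpha\log t}{n}} .
\]

\begin{algorithm}[h]
\caption{\label{alg:ucb}Round $t$ of Block-UCB~\cite{AR}}
\begin{algorithmic}
\State For each arm $k$, with $n=\tau_k(t-1)$, form the index
$\hat\mu^k_n+\rho_k(n,t)$, or $+\infty$ if $n=0$.
\State Choose an arm of largest index, breaking ties arbitrarily.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of Block-UCB]
\label{th:main}
Let $\alpha\ge2$ and $\tau\ge2$. For each arm with $\Delta_k>0$, let $u_k>0$ satisfy
\begin{equation}
\label{eq:u}
u_k\Delta_k^2\ge8\alpha\Lambda_k^2(u_k)\log\tau .
\end{equation}
Then $\E\tau_k(\tau)\le u_k$ for each of these arms, and therefore
\[
\regret\le\sum_{k:\Delta_k>0}u_k\Delta_k .
\]
\end{theorem}

Theorem~2 of~\cite{AR} is the bound
$\regret\le\sum_{k:\Delta_k>0}\big(u_k\Delta_k+\frac1{\alpha-2}\big)$, where
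$\alpha>2$ and equality holds in~\eqref{eq:u}, so it follows at once. We first
bound the deviations of one arm.

\begin{theorem}[Concentration]
\label{th:conc}
For every arm $k$, every $n\ge1$, every $\varepsilon>0$ and either sign,
\[
\P\big(\pm(\hat\mu^k_n-\mu^k)\ge\varepsilon\big)
\le\exp\left(-\frac{2n\varepsilon^2}{\Lambda_k^2(n)}\right).
\]
\end{theorem}

\begin{proof}
Drop $k$ from the notation and let $\F_i=\sigma(Y_1,\dots,Y_i)$, with $\F_0$
trivial. For $i,r\ge1$, the first outcome used by $Y_{i+r}$ comes $rb+(r-1)m+1$
steps after the last one used by $Y_i$. Hence, for $B\in\F_i$ with $\P(B)>0$,
\[
\big|\E[Y_{i+r}\mid B]-\mu\big|
\le\int_0^1\big|\P(Y_{i+r}>y\mid B)-\P(Y_{i+r}>y)\big|\,dy
\le\varphi\big(rb+(r-1)m\big).
\]
As $B$ is arbitrary, $|\E[Y_{i+r}\mid\F_i]-\mu|$ obeys the same bound almost surely.
Since $Y_i\in[0,1]$, each of the variables
\[
Z_i\doteq Y_i+\sum_{j=i+1}^n\E[Y_j\mid\F_i],\qquad 1\le i\le n,
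\]
thus lies in a fixed interval of length $\Lambda(n)$. The $\F_i$-measurable
variables $D_i\doteq Z_i-\E[Z_i\mid\F_{i-1}]$ add up to
\[
\sum_{i=1}^nD_i
=\sum_{j=1}^n\sum_{i=1}^j\big(\E[Y_j\mid\F_i]-\E[Y_j\mid\F_{i-1}]\big)
=n(\hat\mu_n-\mu).
\]
Applying Lemma~\ref{lem:hoeffding} to $Z_n,\dots,Z_1$ in turn gives
$\E e^{\lambda n(\hat\mu_n-\mu)}\le e^{n\lambda^2\Lambda^2(n)/8}$. Markov's
inequality with $\lambda=\pm4\varepsilon/\Lambda^2(n)$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:conc}, for every arm $j$, all $n\ge1$, $t\ge2$ and either sign,
\begin{equation}
\label{eq:half}
\P\big(\pm(\hat\mu^j_n-\mu^j)\ge\tfrac12\rho_j(n,t)\big)\le t^{-\alpha}\le t^{-2}.
\end{equation}
Fix a suboptimal arm $k$ and an optimal arm $*$. Put $u=u_k$ and
$v=\lceil9u/16\rceil$. Since $\Delta_k\le1\le\Lambda_k$, condition~\eqref{eq:u}
gives $u\ge16\log\tau>8$, so $v\le11u/16$. For $n\ge v$ and $t\le\tau$,
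hypothesis~2, the inequality $\Lambda_k(v)\le\Lambda_k(u)$ and~\eqref{eq:u} give
successively
\begin{equation}
\label{eq:radius}
\rho_k(n,t)\le\rho_k(v,\tau)
\le\frac43\,\Lambda_k(u)\sqrt{\frac{2\alpha\log\tau}{u}}\le\frac23\,\Delta_k .
\end{equation}

Suppose that arm $k$ is chosen in round $t\le\tau$ after $n\ge v$ earlier choices;
in particular $t\ge2$. If its index is at least $\mu^*$, then
by~\eqref{eq:radius}
\[
\hat\mu^k_n-\mu^k\ge\Delta_k-\rho_k(n,t)\ge\tfrac12\rho_k(n,t).
\]
Otherwise the index of arm $*$ is also below $\mu^*$, so this arm has been chosen
$n'\ge1$ times and
\[
\mu^*-\hat\mu^*_{n'}>\rho_*(n',t)\ge\tfrac12\rho_*(n',t).
\]
As $n,n'\in\{1,\dots,t-1\}$, one of $2(t-1)$ fixed events of the
form~\eqref{eq:half} has occurred, and this has probability at most $2/t$. Adding
the first $v$ choices of arm $k$,
\[
\E\tau_k(\tau)\le v+\sum_{t=2}^\tau\frac2t\le v+2\log\tau
\le\frac{11u}{16}+\frac u8\le u.\qedhere
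\]
\end{proof}

\paragraph{Discussion.}
The exponent in Theorem~\ref{th:conc} is four times that of
\cite[Theorem~3]{AR}, which is why half a radius suffices in~\eqref{eq:half}. The
resulting margin lets us bound the failure probabilities by a harmonic sum. It
also absorbs the rounding of the threshold: the abstract theorem of~\cite{AR}
gives $\lceil u_k\rceil$ where its Theorem~2 announces $u_k$. We close with some
comments on the scope of the statement.

\begin{description}
\item[Independent case.] The proof is unchanged if $\varphi^k(n)$ is replaced, in
$\Lambda_k$, by any upper bound on $\varphi^k(n+1)$. For independent outcomes we
may therefore take $\Lambda_k=1$, even when $b=0$, and we obtain
$\regret\le\sum_{k:\Delta_k>0}8\alpha\log\tau/\Delta_k$.

\item[Bounded or slowly growing $\Lambda_k$.] Because~\eqref{eq:u} is an
inequality, there is no equation to solve. If, in addition to our hypotheses,
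$\Lambda_k(x)\le Cx^q$ for $x\ge1$ with $0\le q<1/2$, one may take
$u_k=(8\alpha C^2\log\tau/\Delta_k^2)^{1/(1-2q)}$.

\item[Horizon $\tau=1$.] This case has to be excluded in~\cite{AR} as well.
Equality in~\eqref{eq:u} then gives $u_k=0$, while the first choice may cost $1$,
which exceeds $1/(\alpha-2)$ when $\alpha>3$.

\item[Range of the rewards.] Hypothesis~1 cannot be weakened to $\psi^k_m$ being
$1$-Lipschitz for the Hamming metric. Let arm~1 pay the sum of $m$ independent
fair bits, let arm~2 pay $m/4$, and take $\Lambda_k=1$ and
$\tau=\lfloor e^{m^2/(32\alpha)}\rfloor$. With probability $2^{-m}$ the first
reward of arm~1 is $0$. Its index then stays at most $m/4$, and it is not chosen
again. Thus $\regret\ge2^{-m}(\tau-1)m/4$, which for large $m$ is far above
$u_2\Delta_2+\frac1{\alpha-2}\le m+\frac1{\alpha-2}$.
\end{description}

\section{Conclusion}
The regret bound for Block-UCB comes down to one fact: the current reward plus
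the conditional mean of the later ones stays in an interval of length
$\Lambda_k(n)$. Hoeffding's lemma and a union bound then give the theorem
of~\cite{AR} without its additive term. The argument relies on the arms being
rested, so that the $i$-th reward of an arm is read at a deterministic position.
In the restless case these positions depend on the policy, and the sampled
sequence need not be mixing~\cite{GK}; we make no claim about that case.

\appendix
\section{The General Regret Bound}

The same two cases prove \cite[Theorem~4]{AR}. There is no spare half radius
here, so we count the first case by sample size rather than by round, as in
\cite[Lemma~7]{GC}.

\begin{proposition}
Suppose that
$\P(|\hat\mu^k_n-\mu^k|\ge\varepsilon)\le e^{-\theta_k(n)\gamma_k(\varepsilon)}$
for all $k$, $n\ge1$ and $\varepsilon>0$, where $\theta_k$ and $\gamma_k$ are
positive increasing functions on $(0,\infty)$ for which the inverses below are
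defined. Let $\alpha>2$ and $\tau\ge2$, and run Algorithm~\ref{alg:ucb} with
$\rho_k(n,t)=\gamma_k^{-1}(\alpha\log t/\theta_k(n))$. Then every suboptimal arm
satisfies
\[
\E\tau_k(\tau)\le v_k+\frac1{\alpha-2},\qquad
v_k\doteq\left\lceil\theta_k^{-1}
\left(\frac{\alpha\log\tau}{\gamma_k(\Delta_k/2)}\right)\right\rceil .
\]
For gaps at most $1$, it follows that
$\regret\le\sum_{k:\Delta_k>0}\big(v_k\Delta_k+\frac1{\alpha-2}\big)$.
\end{proposition}

\begin{proof}
Let arm $k$ be chosen in round $t\le\tau$ after $n\ge v_k$ earlier choices, so that
$\rho_k(n,t)\le\rho_k(n,\tau)\le\Delta_k/2$. If its index is at least $\mu^*$, then
$\hat\mu^k_n-\mu^k\ge\rho_k(n,\tau)$. For each $n<\tau$ this event has probability
at most $\tau^{-\alpha}$, and it accounts for at most one choice. Otherwise
$\mu^*-\hat\mu^*_{n'}>\rho_*(n',t)$ for some $1\le n'<t$, which has probability at
most $(t-1)t^{-\alpha}$. Hence
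\[
\E\tau_k(\tau)-v_k\le(\tau-1)\tau^{-\alpha}+\sum_{t=2}^\tau(t-1)t^{-\alpha}
\le\sum_{t=2}^\tau t^{1-\alpha}\le\frac1{\alpha-2}.\qedhere
\]
\end{proof}

\end{document}
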